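# On the Threshold for Inferring Linear Causal Effects from Association under Many Weak Confounders

Claude

*Autonomous unpublished manuscript*

Robins and Wasserman (1999) proposed judging causal inference under an asymptotics in which the number $k$ of potential unmeasured confounders grows with the sample size $n$. In a linear model with normal confounders, they found that the Bayes factor for an arrow from $X$ to $Y$ is inconsistent once $k-\frac12\log_2 n\to\infty$. We locate the boundary when the hidden causes are bounded rather than normal. In our model the observed variables affect one another linearly and have normal errors. In addition, $k$ independent hidden causes contribute bounded additive effects of order $k^{-1/2}$, with unknown distributions and functional forms.

Suppose that the prior treats the hidden causes exchangeably, gives each observed variable a positive fraction of causes that affect it alone, and excludes exact cancellations. We prove that the posterior recovers the whole causal graph and its coefficients whenever $k\to\infty$ and $k=n^{o(1)}$, although every pair of variables may be confounded. If the prior is also suitably diffuse, then $k=n^{o(1)}$ is necessary, and we find the limit of the Bayes factor when $n$ lies between consecutive powers of $k$. For two variables we also dispense with the prior. We assume instead that causes with no direct effect on $Y$ account, by a fixed margin, for most of the range of the hidden contribution to $X$. For large $n$ and $k\ge(\log n)^6$, the minimax error for the causal effect then has exact order $1/\log(2+\log n/\log k)$.

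## 1. Introduction

Spirtes, Glymour, and Scheines (1993) showed that, under faithfulness, some features of a directed acyclic graph (DAG) can be learned from observational data. Robins and Wasserman (1999) objected that this analysis takes the sample to be large relative to the number of potential confounders, which few investigators believe. Glymour, Spirtes, and Richardson (1999) replied, and Robins et al. (2003) later proved that faithfulness does not provide uniformly consistent tests.

Since then it has become clear that nonnormality carries causal information (Shimizu et al. 2006). With a fixed number of nonnormal linear confounders, the causal order can be identified under faithfulness, but a confounded effect is in general determined only up to a finite set (Hoyer et al. 2008; Salehkaleybar et al. 2020). The candidates can be computed from cumulants whose order grows with the number of confounders (Schkoda, Robeva, and Drton 2024; see also Nath and Yuan 2026). Genin (2021) showed that orientation is not statistically decidable in such models. Anderson et al. (2014) gave exponential lower bounds for separating many sources in low dimension. These results leave open how many confounders a given sample can overcome.

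We shall show that the individual confounders need not be recovered. If arrows can be absent, then some fraction of the hidden causes are instruments. The use of a majority or plurality of valid instruments is familiar when the candidates are measured (Kang et al. 2016; Hartwig, Davey Smith, and Bowden 2017). So is the use of higher moments of their effects (O'Connor and Price 2018). Here no candidate is measured, and the data are asymptotically normal. The causal information survives in cumulants that tend to zero, and all of these can be estimated when $k=n^{o(1)}$.

Sections 2 to 4 give the Bayesian analysis, and section 5 gives the minimax rate. Section 6 treats unbounded causes, and section 7 exhibits a prior that satisfies all of our assumptions. Three analytic lemmas are proved in section 9.

## 2. A Causal Model with Many Hidden Causes

Let $U_1,\dots,U_k$ be independent and unobserved. For two observed variables, with $X$ earlier than $Y$, the model is

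$$X=\frac1{\sqrt k}\sum_{i=1}^k f_i(U_i)+\varepsilon_x,\qquad Y=\theta X+\frac1{\sqrt k}\sum_{i=1}^k g_i(U_i)+\varepsilon_y. \tag{1}$$

The effects $f_i(U_i)$ and $g_i(U_i)$ are bounded and have mean zero. The factor $k^{-1/2}$ keeps the variances bounded. We call $U_i$ a confounder if neither effect vanishes.

For a vector $Z$ of $p$ observed variables, with $p$ fixed and no time order given, the model is

$$Z=\Theta Z+\frac1{\sqrt k}\sum_{i=1}^k\xi_i+\varepsilon. \tag{2}$$

Here $\xi_i\in\mathbb R^p$ is a bounded, mean zero function of $U_i$, and $\varepsilon\sim N(0,\Sigma)$ is independent of the $U_i$. The graph $G$ has an arrow from $l$ to $j$ when $\Theta_{jl}\ne0$, and it is assumed acyclic. Put $A=(I-\Theta)^{-1}$. The data $\mathcal D_n$ are $n$ independent copies of $Z$, and $k=k_n$ is given.

Call the distribution $Q_i$ of $\xi_i$ the *type* of the $i$th cause. The type records which arrows leave $U_i$, how strong they are, and how the effects are distributed.

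The prior has two stages. First we draw $\omega=(\Theta,\Sigma,\mu)$ from a distribution that does not depend on $n$. Here $\Sigma$ is positive definite, and $\mu$ is a distribution over types whose supports lie in a common ball. The radius of the ball may depend on $\mu$. Then we draw $Q_1,\dots,Q_k$ independently from $\mu$. Since $\mu$ is unknown, there is no presumption that the confounders' effects average out.

We require the following on a Borel set of prior probability one.

**Assumption 1 (arrows can be absent).** For each $j$, $\mu$ gives positive probability to types for which coordinate $j$ of $\xi$ is nondegenerate and all other coordinates vanish.

**Assumption 2 (no exact cancellations).** For each $u\in\mathbb R^p$ with no zero coordinate, and for $\mu$-almost every $Q$, the function $x\mapsto u\cdot x$ has a unique maximizer on the support of $Q$.

*Remark:* Assumption 1 holds if each arrow out of each hidden cause is included by the toss of a coin. Assumption 2 plays the part of faithfulness. For a linear cause $\xi=\gamma U$, it says that the event $\{\gamma\neq0,\ u\cdot\gamma=0\}$ has probability zero. This is so whenever the nonzero coefficients have a joint density. It also holds for causes with finitely many states whose tables of nonzero effects, before centering, have a joint density.

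In the Bayesian results, convergence in probability refers to the joint distribution of the parameters and the data.

## 3. What the Cumulants Determine

Let $\kappa_j(Q)$ be the $j$th cumulant tensor of $Q$, and let $m_j=\int\kappa_j(Q)\,d\mu(Q)$. For $r\ge2$ define

$$c_r=\big(A(\Sigma+m_2)A^T,\ A^{\otimes3}m_3,\ \dots,\ A^{\otimes r}m_r\big). \tag{3}$$

We regard $c_r$ as the vector of distinct entries of these symmetric tensors, and write $c_\infty$ for the infinite sequence.

Let $c_r^{(k)}$ be the same vector with $\mu$ replaced by the empirical distribution of $Q_1,\dots,Q_k$. Cumulants add over independent summands. Hence the $j$th cumulant of $Z$ is $k^{1-j/2}$ times the component of order $j$ of $c_r^{(k)}$.

**LEMMA 1.** *Two values of $\omega$ that satisfy assumptions 1 and 2 and have the same $c_\infty$ have the same $\Theta$.*

*Proof.* Define

$$\Psi(t)=\int\log E_Q\,e^{t\cdot A\xi}\,d\mu(Q).$$

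If $|\operatorname{Im}t\cdot A\xi|\le1$, the expectation has real part at least $\cos(1)\,E_Qe^{\operatorname{Re}t\cdot A\xi}$. So $\Psi$ is holomorphic in a tube around $\mathbb R^p$. Its constant and linear terms vanish, and $c_\infty$ gives its Taylor coefficients of order at least three. Thus two values of $\omega$ with the same $c_\infty$ yield functions $\Psi$ that differ by a quadratic form. Both functions are $O(|t|)$ on $\mathbb R^p$, so they are equal.

By dominated convergence, $c_\infty$ therefore determines

$$\lim_{R\to\infty}\frac{\Psi(Rt)}R=h(A^Tt),\qquad\text{where } h(u)=\int h_Q(u)\,d\mu(Q),\quad h_Q(u)=\max_{x\in\operatorname{supp}Q}u\cdot x.$$

The functions $h_Q$ are convex and uniformly Lipschitz, so one-sided directional derivatives pass through the integral. Also, $h_Q$ is differentiable at $u$ when its maximizer is unique. By assumption 2, $h$ is differentiable at every $u$ with no zero coordinate.

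If $u_j=0$, each type in assumption 1 for coordinate $j$ gives $h_Q$ a kink at $u$ in direction $e_j$. Kinks of convex functions cannot cancel, so $h$ is not differentiable at $u$. It follows that $t\mapsto h(A^Tt)$ fails to be differentiable exactly on the union of the hyperplanes $(Ae_j)^\perp$. This determines the columns of $A$ up to order and scale.

Acyclicity removes the remaining ambiguity, as in Shimizu et al. (2006). Suppose that $\tilde Ae_j=d_jAe_{\sigma(j)}$ for a permutation $\sigma$ and nonzero $d_j$. Then row $\sigma(j)$ of $I-\Theta$ is $d_j$ times row $j$ of $I-\tilde\Theta$. In particular $(I-\Theta)_{\sigma(j),j}=d_j\neq0$. A nontrivial cycle of $\sigma$ would therefore be a directed cycle of $G$. So $\sigma$ is the identity, every $d_j$ equals 1, and $\tilde\Theta=\Theta$. ∎

*Remark:* The function $h$ describes the average of the convex hulls of the supports of the hidden effects. Ranges have been used before to separate a fixed number of bounded sources (Vrins, Lee, and Verleysen 2007). In our setting the edge of the support of the hidden contribution lies of order $\sqrt k$ standard deviations from the mean, and it is reached by analytic continuation.

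## 4. An Asymptotic Analysis of the Bayes Factor

Fix a Borel set of matrices, such as the set of all $\Theta$ with a given graph, and let $J$ indicate that $\Theta$ belongs to it. Write

$$\hat\pi_n=E(J\mid\mathcal D_n),\qquad \pi_r=E(J\mid c_r),\qquad v_r=E(J-\pi_r)^2.$$

Given $\omega$, each moment of $Z$ is bounded uniformly in $k$ and in the types. So sample cumulants of fixed order have error $O_p(n^{-1/2})$. Multiply the sample cumulant of order $j$ by $k^{j/2-1}$, for $2\le j\le r$, and call the resulting vector $\hat c_r$. If $k\to\infty$, then $c_r^{(k)}\to c_r$ by the law of large numbers. If also $k^{r-2}/n\to0$, then $\hat c_r\to c_r$ in probability.

Given $\epsilon>0$, choose a continuous function $\psi$ with values in $[0,1]$ such that $E(\psi(c_r)-\pi_r)^2\le\epsilon^2$. Conditional expectation is an orthogonal projection. Hence, under the two conditions on $k$ just stated,

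$$E(J-\hat\pi_n)^2+E(\hat\pi_n-\psi(\hat c_r))^2=E(J-\psi(\hat c_r))^2\le v_r+\epsilon^2+o(1). \tag{4}$$

When $k\to\infty$ and $\log k=o(\log n)$, this holds for every $r$.

Now draw two copies of $\omega$ that are conditionally independent given $c_\infty$. By lemma 1 they have the same $J$ almost surely, so $E(J\mid c_\infty)=J$. Martingale convergence gives $v_r\to0$, as in the consistency argument of Doob (1949). Letting $n\to\infty$ in equation 4, then $\epsilon\to0$ and $r\to\infty$, proves the following.

**THEOREM 1.** *Suppose that assumptions 1 and 2 hold, $k_n\to\infty$, and $\log k_n/\log n\to0$. Then $\hat\pi_n\to J$ in probability for every Borel set of matrices. In particular, the posterior probability of the true graph tends to one, and the posterior of $\Theta$ concentrates at the true coefficients.*

For model 1, let $B_n$ be the posterior odds that $\theta=0$, and suppose both hypotheses have positive prior probability. Then $B_n\to\infty$ in probability given $\theta=0$, and $B_n\to0$ in probability given $\theta\ne0$.

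A converse must exclude priors that already know too much. For example, if $\mu$ and $\Sigma$ are known, the covariance alone reveals $\theta$. We express ignorance as follows. From now on we consider only graphs of positive prior probability, and we suppose that there are at least two.

**Assumption 3 (diffuseness).** For each $r\ge2$:

(a) the conditional distributions of $c_r$ given the various graphs have Lebesgue densities and are mutually absolutely continuous;

(b) for almost every $\mu$, some convolution power of the distribution of $(\kappa_2(Q),\dots,\kappa_r(Q))$, $Q\sim\mu$, has a nonzero absolutely continuous part.

The next lemma, proved in section 9, says that higher cumulants are hard to detect. We write $H^2$ for squared Hellinger distance.

**LEMMA 2.** *Consider two instances of model 2 with the same $k$. Suppose that in both, $|A\xi_i|\le M$ for all $i$ and the eigenvalues of $A\Sigma A^T$ lie in $[1/M,M]$. If the two distributions of $Z$ have the same cumulants through order $r\ge2$, then, for $k\ge C$,*

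$$H^2\le Ck^2(Cr/k)^{r+1}+C\exp(-k^{1/5}/C),$$

*where $C$ depends only on $M$ and $p$.*

Suppose that $n/k^{r-1}\to0$. Let $K_n$ be the Markov kernel giving the conditional distribution of $\mathcal D_n$ given $c_r^{(k)}$. We claim that

$$\big\|\mathcal L(G,\mathcal D_n)-\mathcal L(G,\mathcal D_n')\big\|_{TV}\to0,\qquad\text{where }\mathcal D'_n\text{ is drawn from }K_n(c_r,\cdot). \tag{5}$$

First, draw a second set of parameters and types, conditionally independent of the first given $c_r^{(k)}$. The two resulting distributions of $Z$ have equal cumulants through order $r$. For large fixed $M$, both satisfy the bounds in lemma 2 with probability arbitrarily close to one, uniformly in $k$. On that event $nH^2\to0$. So the real data can be replaced by a draw from $K_n(c_r^{(k)},\cdot)$ at a cost of $o(1)$ in total variation.

It remains to show that the law of $(G,c_r^{(k)})$ tends to that of $(G,c_r)$ in total variation. We use Prokhorov's theorem: for independent, identically distributed vectors with finite variance, the central limit theorem holds in total variation if some convolution power has an absolutely continuous part (Prokhorov 1952; for several dimensions, see Bally and Caramellino 2016). By assumption 3(b) and dominated convergence, we may thus replace $c_r^{(k)}$ by a draw from $N(c_r,\Omega/k)$, where $\Omega=\Omega(\omega)$ is nonsingular.

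At an arbitrarily small cost, uniform in $k$, we may further replace $\Omega$ by a countably valued approximation $\Omega'$. Given $(G,\Omega')$, the vector $c_r$ has a density by assumption 3(a), and the added normal vector is independent of it and tends to zero. Continuity of translation in $L^1$ now proves equation 5.

Equation 5 has two consequences. First, suppose that a sequence of events $E_n$ in the sample space has probability tending to zero given one graph. Then $K_n(c_r,E_n)\to0$ in probability given that graph. By assumption 3(a) the same is true given every graph, so $P(E_n)\to0$. Apply this to the event that the posterior probability of a given graph is below $\epsilon_n$, for any $\epsilon_n\to0$. Given that graph, the event has probability $O(\epsilon_n)$. Hence the posterior probability of every graph is bounded away from zero in probability.

Second, let $J$ indicate a graph. No randomized function of $c_r$ predicts $J$ with mean squared error below $v_r$, so $E(J-\hat\pi_n)^2\ge v_r-o(1)$. If also $k^{r-2}/n\to0$, equation 4 gives $\limsup E(\hat\pi_n-\pi_r)^2\le4\epsilon^2$ for every $\epsilon$. This establishes the first two parts of the next theorem. The third follows from theorem 1 and from the first part applied along a subsequence.

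**THEOREM 2.** *Suppose that assumption 3 holds, and let $B_n$ be the posterior odds of a graph $G_0$ against another graph $G_1$.*

*(i) If $\liminf\log k_n/\log n>0$, then $B_n$ is bounded away from zero and infinity in probability.*

*(ii) If $k_n^{r-2}/n\to0$ and $n/k_n^{r-1}\to0$ for an integer $r\ge2$, then*

$$B_n\to\frac{P(G=G_0\mid c_r)}{P(G=G_1\mid c_r)}\in(0,\infty)\quad\text{in probability}.$$

*(iii) If assumptions 1 and 2 also hold and $k_n\to\infty$, then the posterior probability of the true graph tends to one if and only if $\log k_n/\log n\to0$.*

Thus each further factor of $k$ in the sample size supplies one more order of cumulants. No finite number of orders settles the causal question, but the whole sequence does.

### 4.1 The Normal Analysis Revisited

Suppose that $\mu$ makes each hidden cause a confounder with probability $1/2$, so that the prior probability of no confounding among the $U_i$ is $2^{-k}$. Take $k=\lceil\exp\sqrt{\log n}\,\rceil$. This probability is then smaller than every power of $1/n$, and yet theorem 1 applies. A small prior probability of no confounding therefore does not by itself prevent causal inference.

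There is no conflict with the theorems of Robins and Wasserman. For nonnormal models, their section 6 assumes that different graphs induce mutually absolutely continuous priors on the whole observed distribution, with bounded ratios. Assumption 3(a) is an analogous condition on finitely many cumulants. Under assumptions 1 and 2 it can hold for every $r$, while by lemma 1 the distributions of $c_\infty$ under different graphs are mutually singular.

## 5. Small Causal Effects

We now remove the prior and ask how small an effect can be resolved uniformly. In model 1, let $\rho_i$ be the length of the essential range of $f_i(U_i)$. Fix $0<\eta\le1/10$, and define the trimmed range

$$\rho_i^\eta=\sup\{b-a:\ P(f_i(U_i)\le a)\ge\eta,\ P(f_i(U_i)\ge b)\ge\eta\}.$$

Let $\mathcal C_k$ consist of all instances of model 1 in which $|\theta|\le1$, $|f_i|\le1$, $|g_i|\le1$, the eigenvalues of $\Sigma$ lie in $[0,1]$, and

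$$\sum_{i:\,g_i=0}\rho_i^\eta\ \ge\ \sum_{i:\,g_i\neq0}\rho_i+\eta k. \tag{6}$$

This is a majority rule for unobserved instruments. Subject to it, the confounders may be chosen adversarially, and no form of faithfulness is imposed. Define

$$\delta(n,k)=\frac1{\log(2+\log n/\log k)}.$$

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $k$.

### 5.1 An Estimator

The following stability bound is proved in section 9.

**LEMMA 3.** *Let $k\ge2$ and $0<d<1$. If two members of $\mathcal C_k$ have characteristic functions that differ by at most $d$ on the unit ball, then*

$$|\theta-\tilde\theta|\le \frac{C}{\log\{2+\log(1/d)/\log k\}},$$

*where $C$ depends only on $\eta$.*

Let $\varphi$ and $\varphi_n$ be the true and empirical characteristic functions, and let $\|\cdot\|_\infty$ be the supremum over the unit ball. Hoeffding's inequality gives $E|Z|^{2j}\le(Cj)^j$ throughout $\mathcal C_k$. Expanding in moments,

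$$E\|\varphi_n-\varphi\|_\infty\le n^{-1/2}\sum_{j\ge1}\frac{2^j(Cj)^{j/2}}{j!}\le Cn^{-1/2}.$$

Choose a member of $\mathcal C_k$ whose characteristic function minimizes the distance to $\varphi_n$ to within $n^{-1/2}$, and let $\hat\theta$ be its causal effect. Choosing from a countable dense family makes this measurable.

Except with probability $Cn^{-1/4}$, lemma 3 applies to the fitted and true models with $d=n^{-1/4}$. Since $|\hat\theta-\theta|\le2$ always, we obtain $E|\hat\theta-\theta|\le C\delta(n,k)$.

### 5.2 Two Models That Cannot Be Distinguished

We shall match many cumulants by a duality argument, in the manner of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

Fix an integer $L\ge2$. For a function $F$ analytic near the origin of $\mathbb R^2$, let $[F]$ be the sum of its Taylor terms of degrees 2 through $L$. These polynomials form a space of dimension $D\le L^2-1$. Define

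$$\ell_{a,s}=[\log\cosh(a\cdot t+s)],\qquad a\in[-1,1]^2,\ s\in\mathbb R.$$

This polynomial encodes the cumulants of $aU$, where $U$ is binary with $P(U=\pm1)\propto e^{\pm s}$. Call it a *binary term*.

Let $\|v\|$ be the supremum of $\Lambda v$ over real linear functionals $\Lambda$ such that $|\Lambda\ell_{a,s}|\le1$ for all $a$ and $s$. The binary terms form a compact set, because they include zero and tend to zero as $|s|\to\infty$. By the separation theorem and Carathéodory's theorem, any $v$ with $\|v\|<\infty$ can therefore be written as

$$v=\sum_{j=1}^{D+1}w_j\,\ell_{a_j,s_j},\qquad\sum_j|w_j|\le\|v\|. \tag{7}$$

Let $S(x)=\log(\sinh x/x)$, the cumulant generating function of the uniform distribution on $[-1,1]$. The main step, proved in section 9, is that binary confounders can imitate a change of slope at a cost that is only logarithmic in $L$.

**LEMMA 4.** *There is an absolute constant $C$ such that, for $|b|\le1/4$,*

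$$\big\|[S(t_1+bt_2)-S(t_1)]\big\|\le C|b|\log L,\qquad \big\|(t_1+bt_2)^2-t_1^2\big\|\le C|b|\log L.$$

Fix $0<\lambda\le1/4$, suppose that $k\ge(\log n)^6$, and put

$$L=\lceil4+4\log n/\log k\rceil,\qquad b=c/\log L,\qquad m=k-\lfloor\lambda k\rfloor.$$

We construct one model with $\theta=0$ and one with $\theta=b$. Both have $\Sigma=I$. Both have $m$ instruments, with $U_i$ uniform on $[-1,1]$, $f_i=U_i/4$, and $g_i=0$.

At the argument $4\sqrt k\,t$, the instruments and the errors contribute

$$mS(t_1+\theta t_2)+8k\{(t_1+\theta t_2)^2+t_2^2\}$$

to the cumulant generating function of $(X,Y)$. Let $v$ be the truncation $[\,\cdot\,]$ of this expression at $\theta=b$ minus its truncation at $\theta=0$. By lemma 4, $\|v\|\le\lambda k/2$ if $c$ is small enough.

We must convert the weights in equation 7 into whole numbers of confounders. Stromquist and Woodall (1985) proved the following. Given $N$ nonatomic probability measures on $[0,1]$ and $w\in[0,1]$, some union of at most $N$ intervals has measure $w$ under all of them.

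Consider the polynomial path $u\mapsto\ell_{ua,s}$, $0\le u\le1$, which starts at zero. Apply their theorem to the nonzero positive and negative parts, normalized, of the $D$ coordinates of its derivative. Integrating the derivative over the resulting intervals gives

$$w\,\ell_{a,s}=\sum_{j\le2D}\big(\ell_{u_j'a,s}-\ell_{u_ja,s}\big).$$

Use this identity for the fractional part of each $|w_j|$, and use repeated copies for the integer part. Then $v$ is exactly the difference of two sums of binary terms. Each sum has at most $\lambda k/2+2L^4$ terms. This is at most $\lfloor\lambda k\rfloor$ for large $n$, since $L^4=O(k^{2/3})$.

Assign the terms with a plus sign to the model with $\theta=0$, and those with a minus sign to the model with $\theta=b$. Realize $\ell_{a,s}$ by the corresponding binary $U$, with

$$f=a_1(U-EU)/4,\qquad g=(a_2-\theta a_1)(U-EU)/4.$$

Give any remaining causes no effect.

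All effects are bounded by 1. Each uniform instrument has trimmed range $(1-2\eta)/2\ge2/5$, and each binary cause has $\rho_i\le1/2$. So equation 6 holds, because $\frac34\cdot\frac25\ge\frac14\cdot\frac12+\frac1{10}$.

The two models have equal cumulants through order $L$. For large $n$ we have $CL/k\le k^{-1/2}$, and lemma 2 gives

$$nH^2\le Cn\,k^{2-(L+1)/2}+Cn\exp\{-(\log n)^{6/5}/C\}\to0.$$

The two distributions of $\mathcal D_n$ therefore merge in total variation, and every estimator has expected error at least $b/4$ under one of them. Together with section 5.1, this proves the following.

**THEOREM 3.** *Fix $0<\eta\le1/10$. For all sufficiently large $n$ and all $k\ge(\log n)^6$,*

$$c\,\delta(n,k)\le\inf_{\hat\theta}\ \sup_{\mathcal C_k}E|\hat\theta-\theta|\le C\,\delta(n,k).$$

*The upper bound holds for all $n,k\ge2$. In particular, for $k_n\ge2$, a uniformly consistent estimator exists if and only if $\log k_n/\log n\to0$.*

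*For any fixed $0<\lambda\le1/4$, the lower bound remains true, with constants depending on $\lambda$, when $\Sigma=I$, all hidden effects are linear, and there are at most $\lambda k$ confounders, all binary. In that submodel, for some $b\ge c\,\delta(n,k)$, the worst-case error probabilities of any test of $\theta=0$ against $\theta=b$ sum to at least $1-o(1)$.*

For a fixed small $\delta$ and large $k$, the sample size needed to estimate the effect to within $\delta$ thus lies between $k^{\exp(c/\delta)}$ and $k^{\exp(C/\delta)}$. A lower bound of this form persists even if 99 percent of the hidden causes are known to be valid instruments.

## 6. Robustness to Unbounded Causes

Lemma 1 used the supports of the hidden effects, so one might suspect that theorem 1 depends on boundedness. For linear causes with a common distribution it does not.

Let $\xi_i=\gamma_iU_i$, where the $U_i$ have a common unknown mean zero distribution that is sub-Gaussian, meaning $\log Ee^{xU}=O(x^2)$. Let the $\gamma_i$ be drawn independently from an unknown distribution with bounded support. Both distributions are now part of $\omega$. In place of assumptions 1 and 2, suppose that the lines through the origin that contain a nonzero $\gamma$ with positive probability are exactly the $p$ coordinate axes.

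Let $\mathcal R$ be the set of even $j\ge4$ for which $\kappa_j(U)\ne0$. We first show that $\sum_{j\in\mathcal R}1/j=\infty$ unless $U$ is normal. The function

$$K(x)=\log Ee^{xU}+\log Ee^{-xU}-x^2\operatorname{var}U$$

is real analytic on $\mathbb R$ and is $O(x^2)$. The exponents in its Taylor series form the set $\mathcal R$.

Suppose that the sum is finite, so that $\mathcal R$ has density zero. By Fabry's gap theorem (Remmert 1998), a power series with such exponents cannot be continued across any point of a finite circle of convergence. Since $K$ continues along the real axis, its series converges everywhere.

By the Müntz theorem (Rudin 1987, theorem 15.26), each $x^j$ with $j\in\mathcal R$ has positive distance in $C[0,1]$ from the span of the other powers in $\mathcal R$. Applied to $K(Rx)$, this shows that $|\kappa_j(U)|R^j=O(R^2)$ as $R\to\infty$. So $\mathcal R$ is empty. The difference of two independent copies of $U$ is then normal, and so is $U$, by Cramér's theorem.

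Now take two nonnormal models with the same $c_\infty$. Let $a=A\gamma$ and $\tilde a=\tilde A\tilde\gamma$ be independent. The component of $c_\infty$ of order $j\ge3$ is $\kappa_j(U)Ea^{\otimes j}$. For even $j$, contracting its indices in pairs gives $\kappa_j(U)E|a|^j$. So the two models have the same $\mathcal R$, and the vectors $y=|\tilde a|\,a$ and $\tilde y=|a|\,\tilde a$ have the same moments of every order in $\mathcal R$.

For a homogeneous polynomial $P$ of even degree $d$, it follows that

$$E\{|y|^jP(y/|y|);\ y\ne0\}=E\{|\tilde y|^jP(\tilde y/|\tilde y|);\ \tilde y\ne0\},\qquad j\in\mathcal R,\ j\ge d.$$

Since $\sum_{\mathcal R}1/j=\infty$, the other half of the Müntz theorem allows us to replace the $j$th power by any continuous function vanishing at zero. By bounded convergence we may then replace it by 1.

As $P$ is arbitrary, the line through $a$, given $a\neq0$, has the same distribution in both models. The atoms of this distribution are the lines through the columns of $A$. The last paragraph of the proof of lemma 1 now gives $\Theta=\tilde\Theta$. The argument for theorem 1 otherwise used only moment bounds, so we have proved the following.

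**THEOREM 4.** *In the linear model of this section, the conclusion of theorem 1 holds whenever $k_n\to\infty$, $\log k_n/\log n\to0$, and the common sub-Gaussian distribution of the hidden causes is nonnormal with prior probability one.*

## 7. A Prior That Satisfies the Assumptions

We check that assumptions 1 to 3 can hold together, already for linear binary causes.

Give $\Theta$ any prior that charges at least two graphs. Independently, let $\Sigma$ be diagonal with independent exponential entries, and let $M$ be geometric on the positive integers.

Let $\nu_M$ be the following distribution of types $a(U-EU)$. Each coordinate of $a$ is independently zero with probability $1/2$, and otherwise uniform on $[-M,M]$. The variable $U$ is binary as in section 5.2, with $s$ an independent standard normal.

List the coordinates of $\kappa_2(Q),\kappa_3(Q),\dots$ as $T_1(Q),T_2(Q),\dots$, scaled so that $\sup|T_l|=2^{-l}$ over these types. With independent standard normal $\beta_l$, put

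$$d\mu\propto\exp\Big(\sum_l\beta_lT_l\Big)\,d\nu_M.$$

Since $\mu$ is equivalent to $\nu_M$, assumptions 1 and 2 hold.

Fix $r$, and let $N$ be the number of cumulant coordinates through order $r$. The $j$th cumulant of a type is $a^{\otimes j}(\log\cosh)^{(j)}(s)$. For $j\ge3$ the scalar factor takes both signs, since it is the derivative of a nonzero function that vanishes at $\pm\infty$.

Suppose that a linear function of $(\kappa_2,\dots,\kappa_r)$ is bounded below over all $a\in\mathbb R^p$ and $s$. Scaling $a$ and examining the term of highest order shows that it involves only $\kappa_2$. Hence the closed convex hull of these cumulant vectors is the set $\{\kappa_2\succeq0\}$, with all higher coordinates free. The vectors depend polynomially on $a$, so for no $M$ do they lie in a hyperplane.

Consequently the derivatives of the cumulant vector with respect to $(a,s)$, taken at $N$ suitable interior points, together span $\mathbb R^N$. The sum of $N$ such vectors is therefore a submersion on some open set of parameters. This gives assumption 3(b).

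Next condition on $M$ and on the $\beta_l$ with $l>N$. Then $\mu$ ranges over a minimal exponential family with a bounded sufficient statistic. Its mean map is a diffeomorphism from $\mathbb R^N$ onto the interior of the convex support (Brown 1986, theorem 3.6). So $(m_2,\dots,m_r)$ has a positive density on that interior, and these interiors increase to $\{m_2\succ0\}$ as $M\to\infty$.

Given $\Theta$ and $\Sigma$, equation 3 is an invertible affine map, and $\Sigma$ is arbitrarily small with positive probability. Hence, under every graph, $c_r$ has a density that is positive exactly where its first component is positive definite, up to a null set. This gives assumption 3(a).

## 8. Implications for Observational Studies

In the models studied here, believing that everything is confounded does not commit an investigator to believing that causation is undecidable. If arrows can be absent, a large population of hidden causes contains instruments as well as confounders. The instruments leave a trace in the observed distribution even though none of them is measured.

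The practical caution of Robins and Wasserman about small effects is nevertheless reinforced. By theorem 3, the exponent of $k$ in the required sample size grows exponentially in $1/\delta$. This holds even with nonnormality, linearity, and a large majority of valid instruments. We do not propose the estimator of section 5.1 for data analysis.

Our positive results also rest on structural assumptions. The hidden causes are independent and additive, none of the nonnormal ones dominates, and the effects among observed variables are linear. Theorems 1, 2, and 4 hold in probability under the prior, and only theorem 3 is uniform. We have not treated hidden causes that interact.

## 9. Proofs of the Analytic Lemmas

### 9.1 Proof of Lemma 2

Let $V$ be the common covariance matrix and $\phi_V$ the $N(0,V)$ density. Put $c_0=1/(4M)$. Each function $\log Ee^{t\cdot A\xi_i}$ is holomorphic and bounded by 1 for complex $|t|\le c_0$. Its homogeneous term of degree $j$ is therefore at most $(|t|/c_0)^j$ in modulus.

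Write $\log Ee^{z\cdot Z}=z^TVz/2+\chi(z)$, and define $\tilde\chi$ likewise for the second model. For $|z|\le c_0\sqrt k/2$,

$$|\chi(z)|+|\tilde\chi(z)|\le \frac{C|z|^3}{\sqrt k},\qquad|\chi(z)-\tilde\chi(z)|\le4k\Big(\frac{|z|}{c_0\sqrt k}\Big)^{r+1}. \tag{8}$$

Let $T=k^{1/10}$, $|x|\le T$, and $z_0=V^{-1}x$. Fourier inversion after exponential tilting gives the density of $Z$ as

$$f(x)=(2\pi)^{-p}\int E\,e^{(z_0+is)\cdot(Z-x)}\,ds.$$

For $|s|\le T$, the integrand equals $\exp\{-x^TV^{-1}x/2-s^TVs/2+\chi(z_0+is)\}$, and $\chi=O(k^{-1/5})$ there. For $|s|>T$, the normal error bounds its modulus by $\exp\{-x^TV^{-1}x/2+\chi(z_0)-|s|^2/(2M)\}$. Thus, with $W\sim N(0,V^{-1})$,

$$\frac{f(x)}{\phi_V(x)}=E\{e^{\chi(z_0+iW)};\ |W|\le T\}+O(e^{-cT^2}).$$

The same holds for $\tilde f$. For large $k$ both ratios are at least $1/2$. By equation 8 and Jensen's inequality,

$$\big(\sqrt{f(x)}-\sqrt{\tilde f(x)}\big)^2\le C\phi_V(x)\Big\{k^2E\Big(\frac{|z_0|^2+|W|^2}{c_0^2k}\Big)^{r+1}+e^{-cT^2}\Big\}.$$

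Normal moment bounds show that the integral over $|x|\le T$ is at most $Ck^2(Cr/k)^{r+1}+Ce^{-cT^2}$. By Hoeffding's inequality, both distributions give mass at most $Ce^{-cT^2}$ to $|x|>T$. ∎

### 9.2 Proof of Lemma 3

Put $L=\log(1/d)/\log k$. We may assume that $L$ exceeds a large constant, since $|\theta-\tilde\theta|\le2$. For each model write

$$\Phi(t)=\frac1k\log Ee^{\sqrt k\,t\cdot Z}=\Psi(t)+q(t),$$

where now $\Psi(t)=k^{-1}\sum_i\log Ee^{t\cdot A\xi_i}$ and $q(t)=t^TA\Sigma A^Tt/2$. We have $|A\xi_i|\le3$.

Fix a real unit vector $e$, and let $\Delta(z)=(\Phi-\tilde\Phi)(ze)$. As in lemma 1, $\Delta$ is holomorphic on $|\operatorname{Im}z|\le1/3$ and bounded there by $C(1+|z|^2)$. We propagate its smallness along this strip. The exponential loss of accuracy in such continuation is classical (see Trefethen 2020).

Both characteristic functions are within $1/2$ of 1 on the ball of radius $1/100$. Hence $|\Delta(iy)|\le2d/k\le d$ for real $|y|\le y_0=1/(100\sqrt k)$.

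Apply Hadamard's three circles theorem to $\Delta(iy_0(w+w^{-1})/2)$, with radii $1$, $N/2$, and $N=1/(3y_0)$. The middle circle maps to an ellipse that encloses $|z|\le1/16$. So on that disc

$$|\Delta|\le Cd^{\log2/\log N}\le Ce^{-cL}.$$

Next apply the theorem with radii $1/16$, $1/8$, and $1/4$ about the successive centers $0,\pm1/16,\pm2/16,\dots$. Each step halves the exponent. For $R\ge1$ and real $|x|\le R$, we get

$$|\Delta(x)|\le CR^2\exp(-cL\,2^{-16R}).$$

Take $R=(\log_2L)/32$. For large $L$ it follows that $|\Phi-\tilde\Phi|\le1$ on the real ball of radius $R$. Since $|\Psi|$ and $|\tilde\Psi|$ are at most $3R$ there, the symmetric matrix of $q-\tilde q$ has operator norm at most $7/R$.

Let $\tau=\eta R/40$, and define

$$w(b)=\Psi(\tau(-b,1))+\Psi(-\tau(-b,1)).$$

With $x=\tau(\theta-b)$, cause $i$ contributes $k^{-1}$ times

$$\log Ee^{\tau g_i+xf_i}+\log Ee^{-\tau g_i-xf_i}.$$

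The derivative of this expression in $x$ is a difference of two weighted means of $f_i$, so it is at most $\rho_i$ in modulus. If $g_i=0$, the expression vanishes at $x=0$ and is at least $|x|\rho_i^\eta-2\log(1/\eta)$. Equation 6 therefore gives

$$w(b)-w(\theta)\ge\eta\tau|b-\theta|-2\log(1/\eta).$$

Take $b=\tilde\theta$, and add the corresponding inequality for the second model. Using the bounds on $\Phi-\tilde\Phi$ and $q-\tilde q$,

$$2\eta\tau|\theta-\tilde\theta|-4\log(1/\eta)\le(w-\tilde w)(\tilde\theta)-(w-\tilde w)(\theta)\le4+\frac{40\tau^2}R|\theta-\tilde\theta|.$$

The last coefficient equals $\eta\tau$. Hence $|\theta-\tilde\theta|\le\{4+4\log(1/\eta)\}/(\eta\tau)\le C/\log L$. ∎

### 9.3 Proof of Lemma 4

Fix $\Lambda$ with $|\Lambda\ell_{a,s}|\le1$ for all $a$ and $s$, and extend it complex linearly. For $w,a\in\mathbb C^2$ and $\operatorname{Im}\zeta>0$, define

$$P(w)=\Lambda[\log(1+w\cdot t)]=\sum_{j=2}^LP_j(w),\qquad F(\zeta,a)=\sum_{m\ge0}P\Big(\frac a{\zeta+i\pi m}\Big).$$

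Here $P_j(w)=(-1)^{j-1}\Lambda\{(w\cdot t)^j\}/j$ is homogeneous of degree $j$ with real coefficients. For $\operatorname{Im}\zeta\ge\pi/2$,

$$\sum_{m\ge0}|\zeta+i\pi m|^{-2}\le\sum_{m\ge0}\frac1{|\zeta|^2+\pi^2m^2}\le\frac C{|\zeta|}. \tag{9}$$

So $F$ is holomorphic, and it tends to zero as $\zeta\to\infty$ in this half-plane, uniformly for bounded $a$. For real $a\in[-1,1]^2$, the product formulas for $\cosh$ and $\sinh$ give

$$\Lambda\ell_{a,s}=2\operatorname{Re}F(s+i\pi/2,a),\qquad\Lambda[S(a\cdot t)]=2\operatorname{Re}F(i\pi,a). \tag{10}$$

*Step 1: a bound away from the real axis.* Fix real $a\in[-1,1]^2$, and put $u(\zeta)=P(a/\zeta)$. By equation 10 and the maximum principle, $|\operatorname{Re}F|\le1/2$ on $\operatorname{Im}\zeta\ge\pi/2$. The gradient estimate for harmonic functions then gives $|\partial_\zeta F|\le C/\operatorname{Im}\zeta$ on $\operatorname{Im}\zeta\ge\pi$. Now $u(\zeta)=F(\zeta,a)-F(\zeta+i\pi,a)$, and $u$ has real coefficients. Therefore

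$$|u(\zeta)|\le C/|\operatorname{Im}\zeta|\qquad\text{for }|\operatorname{Im}\zeta|\ge\pi. \tag{11}$$

*Step 2: a bound on the coefficients.* The function $u$ is a polynomial of degree at most $L$ in $z=1/\zeta$. By equation 11 it is bounded by $C$ on the disc $|z+i/(2\pi)|\le1/(2\pi)$. Hence $|u|\le C(1+2\pi)^L\le Ce^{2L}$ for $|\zeta|\ge1$.

On the half-strip $\operatorname{Re}\zeta\ge1$, $|\operatorname{Im}\zeta|\le\pi$, the maximum principle for the subharmonic function $\log|u|$ gives

$$\log|u(\zeta)|\le C+4L\,e^{-(\operatorname{Re}\zeta-1)/3}\cos(\operatorname{Im}\zeta/3).$$

Indeed, the right side is harmonic, the cosine is at least $1/2$, and $u\to0$ at infinity. The reflected bound holds on the left half-strip.

Put $R=3\log L+5$. Then $|u|\le C$ on the part of the circle $|\zeta|=R$ that lies in these strips. Together with equation 11, this gives $|u(Re^{i\alpha})|\le C/(R|\sin\alpha|)$ for all $\alpha$.

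The function $|u|^{1/2}$ is subharmonic outside this circle, including at infinity, and its mean on the circle is at most $CR^{-1/2}$. The Poisson inequality yields $|u|\le C/R$ on $|\zeta|=2R$. By Cauchy's estimate,

$$|P_j(a)|\le C(2R)^j/R\qquad\text{for }a\in[-1,1]^2. \tag{12}$$

For $j=2$ this says that $|\Lambda\{(a\cdot t)^2\}|\le CR$. Polarization proves the second assertion of the lemma.

*Step 3: complex slopes.* By Bernstein's inequality, a polynomial of degree $j$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^j$ on the unit disc. Apply this in each variable of equation 12. For complex $a$ with $|a_1|,|a_2|\le1$, we obtain $|P_j(a)|\le C(12R)^j/R$.

With $R_1=24R$, it follows that $|P(a/\zeta)|\le CR/|\zeta|^2$ for $|\zeta|\ge R_1$. By equation 9,

$$|F(\zeta,a)|\le C\qquad\text{if }|\zeta|\ge R_1,\ \operatorname{Im}\zeta\ge\pi/2,\ |a_1|,|a_2|\le1. \tag{13}$$

Let $\sigma(w)=w/(1+\sqrt{1-w^2})$. This function is holomorphic on the upper half-plane and extends continuously to the real axis. It is bounded by 1 in modulus, is real on $[-1,1]$, and satisfies $\sigma(iy)=iy/(1+\sqrt{1+y^2})$.

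For real $b_0,b_1\in[-1/2,1/2]$, put

$$b(\zeta)=b_0+b_1\,\sigma\Big(\frac{\zeta-i\pi/2}{R_1}\Big).$$

The function $\operatorname{Re}F(\zeta,(1,b(\zeta)))$ is harmonic on $\operatorname{Im}\zeta>\pi/2$ and vanishes at infinity. Consider a boundary point $\zeta=s+i\pi/2$. If $|s|\le R_1$, then $b(\zeta)\in[-1,1]$, and equation 10 bounds the function by $1/2$ in modulus. If $|s|>R_1$, equation 13 bounds it by $C$. It is therefore bounded by $C$ throughout the half-plane.

Evaluate it at $\zeta=i\pi$, and vary $b_0$ and $b_1$. We find that

$$|\operatorname{Re}F(i\pi,(1,b))|\le C\qquad\text{for }|\operatorname{Re}b|\le1/2,\ |\operatorname{Im}b|\le c/R.$$

This function is harmonic in $b$, so its derivative along $[-1/4,1/4]$ is at most $CR$ in modulus. By equation 10,

$$\big|\Lambda[S(t_1+bt_2)-S(t_1)]\big|\le C|b|R\le C|b|\log L.$$

Taking the supremum over $\Lambda$ completes the proof. ∎
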